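\documentclass{article}
\usepackage{mathtools, amsmath, amssymb, amsthm, geometry, hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\tT}{\mathrm{T}}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Optimal Damping for the Accelerated Stein Variational Gradient Flow -- A Short Proof by Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Accelerated Stein variational gradient descent (ASVGD) is a deterministic particle method for sampling that uses momentum.
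    For a centered Gaussian target and the kernel $x^{\tT} A y + 1$, the main theorem of Stein and Li gives the optimal damping, kernel matrix, step size and contraction factor of the linearized dynamics.
    We obtain all four from one observation: the dynamics split into $2 \times 2$ blocks whose determinants do not depend on the damping.
    The proof starts from the partial differential equation and needs no pullback metric, no Kronecker products and no formula for the eigenvalues.
    The two norm estimates in the original statement are false as printed.
    We give counterexamples and prove sharp replacements, with the four optimal values unchanged.
    In particular, the contraction factor is attained by the update order that ASVGD uses, and in general not by the explicit Euler scheme.
    The argument also shows that scalar kernel matrices remain optimal among matrices that do not commute with the target covariance.
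\end{abstract}

\section{Introduction}

Stein variational gradient descent \cite{LW2016} moves particles towards a target distribution along a kernelized gradient of the Kullback-Leibler divergence.
Wang and Li \cite{WL2022} added momentum to the underlying flow of densities, and Stein and Li \cite{SL2025a, SL2025} turned the accelerated flow into the particle algorithm ASVGD.
Its user has to choose a kernel, a damping and a step size.

Gaussian targets and bilinear kernels are a natural test case for these choices, because the velocity field is then affine and Gaussians stay Gaussian.
This was studied in detail for the kernel $x^{\tT} y + 1$ in \cite{LGBP2023}.
Quadratic momentum potentials appear for the Wasserstein metric in \cite{WL2022}, and for bilinear kernels with a different energy in \cite{SMLS2026}.
For the kernel $x^{\tT} A y + 1$ and the target $\NN(0, Q)$ with $A Q = Q A$, the main theorem of Stein and Li \cite[Thm.~5.2]{SL2025} says that the damping $\sqrt{8 \lambda_{\min}(A)}$ and the matrices $A = \theta \id$ are optimal for the linearized flow, and gives a step size and a contraction factor.
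Their proof, the only one we know of, first pulls the Stein metric back to the Gaussian family, which involves a Lyapunov equation and Gaussian fourth moments.
It then linearizes Hamilton's equations, computes the spectrum of a block matrix of Kronecker products, and optimizes the resulting expressions.

For quadratic objectives on $\R^d$, the optimal tuning of momentum is due to Polyak \cite{P1964}.
Its optimality can be read off from the value of a characteristic polynomial at $1$.
We take this idea from Arjevani, Shalev-Shwartz and Shamir \cite{ASS2015}; see also the geometric treatment in \cite{MRJ2022}.

In this paper, we use it to give a short, self-contained proof of the theorem of Stein and Li.
We derive the covariance equation directly from the flow and read its linearization entry by entry.
The numbers $\mu_{i, j}$ found in \cite{SL2025} then appear as determinants of $2 \times 2$ blocks.
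Since a determinant is the product of the eigenvalues, one pair of inequalities, \eqref{eq:key} below, settles the optimality of the damping, the kernel and the step size.

The theorem cannot be proved word for word, because its two norm estimates are false.
In continuous time, the printed exponent is too large by a factor of two.
In discrete time, the explicit Euler scheme used in \cite{SL2025} can diverge with the printed parameters, and the force must instead be evaluated at the updated position, as it is in the ASVGD algorithm.
Both estimates also need a prefactor that is linear in time.
We prove the theorem with these corrections and show that each of them is necessary.

\paragraph{Outline}
Section~\ref{sec:flow} reduces the flow to matrix equations and linearizes them.
Section~\ref{sec:optimal} states the theorem, compares it with the printed version, and extends the optimality claims to non-commuting matrices.
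The proofs are collected in Appendix~\ref{sec:proofs}; the theorem needs only \ref{subsec:proof_lemma} and \ref{subsec:proof_theorem}.

\paragraph{Notation}
We write $\Sym(d)$ for the real symmetric $d \times d$ matrices, $\Sym_+(d)$ for the positive definite ones, and $\Sym(C) \coloneqq \frac{1}{2}(C + C^{\tT})$.
Matrices and pairs of matrices carry the Frobenius norm $\| \cdot \|$, and $\| \cdot \|_2$ is the induced operator norm.
For a linear map $C$ with spectrum $\sigma(C)$, we set
\begin{equation*}
    s(C) \coloneqq \min_{\lambda \in \sigma(C)} \Re(\lambda), \qquad
    R(C) \coloneqq \max_{\lambda \in \sigma(C)} | \lambda |, \qquad
    \kappa(C) \coloneqq \frac{R(C)}{\min_{\lambda \in \sigma(C)} | \lambda |}.
\end{equation*}
We identify a Gaussian $\NN(m, \Sigma)$ with its density and use the convention $0^0 = 1$.

\section{The Accelerated Stein Flow on Centered Gaussians} \label{sec:flow}

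Fix $A, Q \in \Sym_+(d)$ and a damping constant $\alpha > 0$.
The accelerated Stein flow \cite{WL2022}, \cite[Ex.~4.1]{SL2025} of the Kullback-Leibler divergence to $\pi \coloneqq \NN(0, Q)$ is
\begin{equation} \label{eq:PDE}
    \begin{cases}
        \partial_t \rho_t + \nabla \cdot (\rho_t v_t) = 0, \\
        \partial_t \Phi_t + \langle v_t, \nabla \Phi_t \rangle + \alpha \Phi_t + \log(\rho_t / \pi) = 0,
    \end{cases}
    \quad
    v_t(x) \coloneqq \int_{\R^d} (x^{\tT} A y + 1) \nabla \Phi_t(y) \rho_t(y) \d y.
\end{equation}
The potential $\Phi_t$ and the second equation are understood up to constants in $x$.
Solutions are smooth with $\rho_t > 0$, and the integral defining $v_t(x)$ is required to converge absolutely and to be continuous in $(t, x)$.

\begin{lemma}[Covariance equation] \label{lemma:ODE}
    A pair $(\rho_t, \Phi_t)$ with $\rho_0 = \NN(0, \Sigma_0)$ and $\Phi_0 = 0$ solves \eqref{eq:PDE} if and only if $\rho_t = \NN(0, \Sigma_t)$ and $\Phi_t(x) = x^{\tT} S_t x$, where $\Sigma_t \in \Sym_+(d)$ and $S_t \in \Sym(d)$ satisfy
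    \begin{equation} \label{eq:ODE}
        \dot{\Sigma}_t = 4 \Sym(\Sigma_t A \Sigma_t S_t), \qquad
        \dot{S}_t = - \alpha S_t - 4 \Sym(S_t^2 \Sigma_t A) - \tfrac{1}{2} (Q^{-1} - \Sigma_t^{-1}).
    \end{equation}
\end{lemma}

\begin{proof}
    See Appendix~\ref{subsec:proof_lemma}.
\end{proof}

This is the centered case of the system in \cite[Thm.~5.1(4)]{SL2025}.
Put $X \coloneqq \Sigma - Q$.
Since $Q^{-1} - \Sigma^{-1} = Q^{-1} X Q^{-1} + O(\| X \|^2)$, the linearization of \eqref{eq:ODE} at its equilibrium $(Q, 0)$ is
\begin{equation} \label{eq:linear}
    \dot{X}_t = 4 \Sym(Q A Q S_t), \qquad
    \dot{S}_t = - \alpha S_t - \tfrac{1}{2} Q^{-1} X_t Q^{-1}.
\end{equation}
We discretize with a step size $h > 0$ and a momentum factor $\beta \in \R$, updating the position first:
\begin{equation} \label{eq:scheme}
    X_{k + 1} = X_k + 4 h \Sym(Q A Q S_k), \qquad
    S_{k + 1} = \beta S_k - \tfrac{h}{2} Q^{-1} X_{k + 1} Q^{-1}.
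\end{equation}
With $z \coloneqq (X, S) \in \Sym(d)^2$, we write \eqref{eq:linear} as $\dot{z}_t = - B z_t$ and \eqref{eq:scheme} as $z_{k + 1} = M z_k$.

\begin{remark}[The scheme \eqref{eq:scheme} is linearized ASVGD]
    Take $n$ particles $x_{\ell}$ with momenta $y_{\ell}$, both of mean zero, and let $\Sigma = Q + X$ be the empirical covariance of the particles.
    For our kernel and target, one step of \cite[Alg.~1]{SL2025} with constant momentum factor $\beta$ and step size $\tau = h^2$ reads
    \begin{equation*}
        x_{\ell}^+ = x_{\ell} + h y_{\ell}, \qquad
        y_{\ell}^+ = \beta y_{\ell} + h (\id - Q^{-1} \Sigma^+) A x_{\ell}^+ + O(\| y \|^2).
    \end{equation*}
    Let $D \coloneqq \frac{2}{n} \sum_{\ell} \Sym(y_{\ell} x_{\ell}^{\tT})$.
    To first order in $(X, y)$, we get $X^+ = X + h D$ and $D^+ = \beta D - 2 h \Sym(Q A X^+ Q^{-1})$.
    This is \eqref{eq:scheme} in the variable $D = 4 \Sym(Q A Q S)$.
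\end{remark}

\section{Optimal Damping, Kernel and Step Size} \label{sec:optimal}

We use the criteria of \cite{SL2025}.
The damping should maximize the decay rate $s(B)$, the kernel matrix should minimize the condition number $\kappa(B)$, and the discretization should minimize the spectral radius of the iteration.

If $A$ and $Q$ commute, let $a_i$ and $q_i$ be their eigenvalues in a common orthonormal eigenbasis, and set
\begin{equation*}
    \mu_{i, j} \coloneqq \frac{q_i}{q_j} a_i + \frac{q_j}{q_i} a_j, \qquad
    \omega_- \coloneqq \sqrt{2 \lambda_{\min}(A)}, \qquad
    \omega_+ \coloneqq \sqrt{\max_{i, j} \mu_{i, j}}.
\end{equation*}
We also need two numbers that depend only on the target:
\begin{equation*}
    r \coloneqq \sqrt{\frac{1}{2} \left( \kappa(Q) + \frac{1}{\kappa(Q)} \right)}, \qquad
    R_* \coloneqq \frac{r - 1}{r + 1}.
\end{equation*}

\begin{theorem}[Optimal parameters; corrected form of {\cite[Thm.~5.2]{SL2025}}] \label{thm:main}
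    Let $A, Q \in \Sym_+(d)$ commute.
    \begin{enumerate}
        \item
        We have $s(B) \le \omega_-$, with equality if and only if $\alpha = \alpha_* \coloneqq \sqrt{8 \lambda_{\min}(A)}$.
        For this damping,
        \begin{equation} \label{eq:rate_cont}
            \| z_t \| \le \big(1 + t \| B \|_2\big) \, e^{- \alpha_* t / 2} \, \| z_0 \|, \qquad t \ge 0.
        \end{equation}

        \item
        We have $\kappa(B) \ge r$ for all $(A, \alpha)$.
        Equality holds if $A = \theta \id$ for some $\theta > 0$ and $\alpha = \alpha_*$.

        \item
        We have $R(M) \ge R_*$ for all $(A, h, \beta)$.
        For $A = \theta \id$, equality holds if and only if
        \begin{equation*}
            h = h_* \coloneqq \frac{2}{\omega_+ + \omega_-}
            \qquad \text{and} \qquad
            \beta = \beta_* \coloneqq \Big(1 - \frac{\alpha_* h_*}{2}\Big)^2.
        \end{equation*}
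        For these parameters,
        \begin{equation} \label{eq:rate_disc}
            \| z_k \| \le \big( R_*^k + k R_*^{k - 1} \| M \|_2 \big) \| z_0 \|, \qquad k \ge 1.
        \end{equation}
        Moreover, $R_* < \frac{\sqrt{\kappa(Q)} - 1}{\sqrt{\kappa(Q)} + 1}$ unless $\kappa(Q) = 1$, in which case both sides vanish.
    \end{enumerate}
\end{theorem}

\begin{proof}
    See Appendix~\ref{subsec:proof_theorem}.
\end{proof}

The pair $(h_*^2, \beta_*)$ is Polyak's heavy-ball tuning \cite{P1964} for the interval $[\omega_-^2, \omega_+^2]$.

\subsection{Comparison with the printed statement}

The values $\alpha_*$, $\theta \id$, $h_*$ and $R_*$ are exactly those of \cite[Thm.~5.2]{SL2025}, where $R_*$ is called $\rho$.
In place of \eqref{eq:rate_cont} and \eqref{eq:rate_disc}, that theorem asserts $\| z_t \| \le e^{- \alpha_* t} \| z_0 \|$ and, for the explicit Euler scheme, $\| z_k \| \le R_*^k \| z_0 \|$.
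(The prefactor printed in the second bound is the condition number of an orthogonal matrix, which is $1$.)
Neither bound holds.

\begin{example}[The exponent and the linear prefactors are sharp]
    Let $d = 1$, $Q = 1$ and $A = \frac{1}{2}$, so that $\alpha_* = 2$.
    Then \eqref{eq:linear} reads $\dot{X}_t = 2 S_t$, $\dot{S}_t = - 2 S_t - \frac{1}{2} X_t$, and is solved by
    \begin{equation*}
        X_t = (1 + t) e^{-t}, \qquad S_t = - \tfrac{t}{2} e^{-t}.
    \end{equation*}
    This solution is not $O(e^{-t})$, let alone $O(e^{-2t})$.
    In every dimension, the proof of Theorem~\ref{thm:main} shows that the optimal $B$ and $M$ have a non-diagonal $2 \times 2$ block with the double eigenvalue $\alpha_* / 2$ and $R_*$, respectively.
    These are similar to Jordan blocks, so the terms linear in $t$ and $k$ cannot be dropped.
\end{example}

It is well known that explicit and semi-implicit discretizations of momentum equations can behave differently, see, e.g., \cite{SDSJ2019}.
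Here, the difference takes the following form.

\begin{prop}[Explicit Euler does not attain $R_*$] \label{prop:Euler}
    Let $A$ and $Q$ commute and $\kappa(Q) > 1$.
    Then $R(\id - h B) > R_*$ for all $\alpha, h > 0$.
    For $A = \theta \id$, $\alpha = \alpha_*$ and $h = h_*$, we have $R(\id - h B)^2 \ge R_*^2 + 4 R_*$.
\end{prop}

\begin{proof}
    See Appendix~\ref{subsec:proof_Euler}.
\end{proof}

For instance, $Q = \diag(1, 8)$ gives $r > 2$ and $R_* > \frac{1}{3}$, so explicit Euler with the printed parameters is unstable.

\subsection{Kernel matrices that do not commute with the target covariance}

The matrices $\theta \id$ are in fact optimal in all of $\Sym_+(d)$.

\begin{prop}[Optimality without commutativity] \label{prop:general}
    The bounds $\kappa(B) \ge r$ and $R(M) \ge R_*$ hold for all $A, Q \in \Sym_+(d)$, all $\alpha, h > 0$ and all $\beta \in \R$.
\end{prop}

\begin{proof}
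    See Appendix~\ref{subsec:proof_general}.
\end{proof}

\begin{remark}[Non-uniqueness]
    There can be other optimal matrices.
    If $d = 3$ and $q_1 < q_2 < q_3$, then slightly increasing $a_2$ in $A = \theta \id$ changes neither $\omega_-$ nor $\omega_+$.
\end{remark}

\section{Conclusion and future directions}

The optimal parameters of linearized ASVGD are determined by the smallest and the largest determinant among its $2 \times 2$ blocks.
The damping cannot change these determinants, and a scalar kernel matrix minimizes their ratio.
Like the original theorem, our result concerns the centered, linearized dynamics.
It would be interesting to know from which initial covariances the nonlinear algorithm converges with the parameters $(h_*, \beta_*)$, and which kernel is best for a target with nonzero mean.

\appendix

\section{Proofs} \label{sec:proofs}

\subsection{Proof of Lemma~\ref{lemma:ODE}} \label{subsec:proof_lemma}

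\begin{proof}
    For any solution, the velocity field is affine:
    \begin{equation*}
        v_t(x) = W_t x + \nu_t, \qquad
        W_t \coloneqq \int_{\R^d} \nabla \Phi_t(y) y^{\tT} A \, \rho_t(y) \d y, \qquad
        \nu_t \coloneqq \int_{\R^d} \nabla \Phi_t(y) \rho_t(y) \d y.
    \end{equation*}
    Hence its flow maps $T_t$ are affine bijections.
    The first equation in \eqref{eq:PDE} says that $\rho_t$ is the image of $\rho_0$ under $T_t$, that is, $\rho_t = \NN(m_t, \Sigma_t)$ with
    \begin{equation} \label{eq:moments}
        \dot{m}_t = W_t m_t + \nu_t, \qquad \dot{\Sigma}_t = 2 \Sym(W_t \Sigma_t).
    \end{equation}
    The second one says $(\partial_t + \alpha)(\Phi_t \circ T_t) = - \log(\rho_t / \pi) \circ T_t$.
    The right-hand side is a polynomial of degree at most two, and since $\Phi_0 = 0$, so is $\Phi_t$.
    In particular, $\nabla \Phi_t(m_t) = \nu_t$.
    In the moving coordinate $u \coloneqq x - m_t$, the velocity is $W_t u$ and, up to constants,
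    \begin{equation*}
        \Phi_t = u^{\tT} S_t u + \nu_t^{\tT} u, \qquad
        \log(\rho_t / \pi) = \tfrac{1}{2} u^{\tT} (Q^{-1} - \Sigma_t^{-1}) u + m_t^{\tT} Q^{-1} u
    \end{equation*}
    for some $S_t \in \Sym(d)$.
    Comparing linear and quadratic terms turns the second equation into
    \begin{equation} \label{eq:coefficients}
        \dot{\nu}_t = - \alpha \nu_t - W_t^{\tT} \nu_t - Q^{-1} m_t, \qquad
        \dot{S}_t = - \alpha S_t - 2 \Sym(S_t W_t) - \tfrac{1}{2} (Q^{-1} - \Sigma_t^{-1}).
    \end{equation}
    The pair $(m_t, \nu_t)$ solves a homogeneous linear system and starts at zero, so it vanishes.
    Therefore $W_t = 2 S_t \Sigma_t A$, and \eqref{eq:ODE} follows.
    Conversely, the pair built from a solution of \eqref{eq:ODE} has $v_t(x) = 2 S_t \Sigma_t A x$ and satisfies \eqref{eq:moments} and \eqref{eq:coefficients} with $m_t = \nu_t = 0$, so it solves \eqref{eq:PDE}.
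\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{subsec:proof_theorem}

\begin{proof}
    An orthogonal change of basis preserves all norms, so let $A$ and $Q$ be diagonal.
    Then $B$ and $M$ act on each pair of entries $(X_{i, j}, S_{i, j})$ separately, by the blocks
    \begin{equation} \label{eq:blocks}
        B_{i, j} = \begin{pmatrix} 0 & - c \mu \\ 1 / c & \alpha \end{pmatrix}, \qquad
        M_{i, j} = \begin{pmatrix} 1 & h c \mu \\ - h / c & \beta - h^2 \mu \end{pmatrix},
        \qquad \mu = \mu_{i, j}, \quad c = 2 q_i q_j.
    \end{equation}
    We have $\mu_{i, i} = 2 a_i$ and $\mu_{i, j} \ge \frac{1}{2} \big( \frac{q_i}{q_j} + \frac{q_j}{q_i} \big) \omega_-^2$, with equality if $A = \theta \id$.
    Thus $\min_{i, j} \mu_{i, j} = \omega_-^2$ and
    \begin{equation} \label{eq:ratio}
        \omega_+ \ge r \omega_-, \qquad \text{with equality if } A = \theta \id.
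    \end{equation}
    We call a block \emph{slow} if $\mu = \omega_-^2$ and \emph{fast} if $\mu = \omega_+^2$.

    Let $C$ be either $B$ or $\frac{1}{h} (\id - M)$.
    The blocks of $C$ have the determinants $\mu_{i, j}$, whatever $\alpha$, $\beta$ and $h$ are.
    So the two eigenvalues of a slow block have product $\omega_-^2$, those of a fast block have product $\omega_+^2$, and therefore
    \begin{equation} \label{eq:key}
        s(C) \le \min_{\lambda \in \sigma(C)} | \lambda | \le \omega_-, \qquad \omega_+ \le R(C).
    \end{equation}
    If $s(C) = \omega_-$, then both eigenvalues of a slow block equal $\omega_-$, since their real parts are at least $\omega_-$ and their moduli have product $\omega_-^2$.

    \begin{enumerate}
        \item
        \textbf{Damping.}
        By \eqref{eq:key}, $s(B) \le \omega_-$.
        In case of equality, the trace of a slow block gives $\alpha = 2 \omega_- = \alpha_*$.
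        Conversely, for $\alpha = 2 \omega_-$ every block satisfies $(\tr B_{i, j})^2 \le 4 \det B_{i, j}$.
        Its eigenvalues are then conjugate, with real part $\omega_-$ and modulus $\sqrt{\mu_{i, j}}$.
        Hence $s(B) = \omega_-$ and $\kappa(B) = \omega_+ / \omega_-$.

        \item
        \textbf{Kernel.}
        By \eqref{eq:key} and \eqref{eq:ratio}, $\kappa(B) \ge \omega_+ / \omega_- \ge r$.
        The first inequality is an equality for $\alpha = \alpha_*$, and the second one for $A = \theta \id$.

        \item
        \textbf{Step size.}
        Let $C = \frac{1}{h} (\id - M)$ and $R \coloneqq R(M)$.
        The spectrum of $h C$ lies in the closed disc of radius $R$ around $1$, so \eqref{eq:key} and \eqref{eq:ratio} give
        \begin{equation} \label{eq:chain}
            r (1 - R) \le r h \, s(C) \le r h \omega_- \le h \omega_+ \le 1 + R.
        \end{equation}
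        The outer terms show that $R \ge R_*$.
        If $R = R_*$, they coincide, so $h \omega_{\pm} = 1 \pm R_*$ and $s(C) = \omega_-$.
        Hence $h = h_*$, and a slow block of $M$ has the double eigenvalue $1 - h \omega_-$.
        As $\det M_{i, j} = \beta$, this forces $\beta = (1 - h_* \omega_-)^2 = \beta_*$.

        Conversely, let $A = \theta \id$, $h = h_*$ and $\beta = \beta_*$.
        Then $h \omega_{\pm} = 1 \pm R_*$ by \eqref{eq:ratio}, so
        \begin{equation*}
            \det M_{i, j} = R_*^2, \qquad
            \tr M_{i, j} = 1 + R_*^2 - h^2 \mu_{i, j} \in [- 2 R_*, 2 R_*].
        \end{equation*}
        The eigenvalues of each block are again conjugate, so they have modulus $R_*$.
        The last claim of the theorem holds because $r < \sqrt{\kappa(Q)}$ if $\kappa(Q) > 1$.

        \item
        \textbf{Norm estimates.}
        Each block is unitarily similar to a triangular matrix $J = \big(\begin{smallmatrix} \lambda_1 & w \\ 0 & \lambda_2 \end{smallmatrix}\big)$ with $| w | \le \| J \|_2$.
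        The off-diagonal entries of $e^{- t J}$ and $J^k$ are
        \begin{equation*}
            - w \int_0^t e^{- \lambda_1 (t - u) - \lambda_2 u} \d u
            \qquad \text{and} \qquad
            w \sum_{\ell = 0}^{k - 1} \lambda_1^{\ell} \lambda_2^{k - 1 - \ell}.
        \end{equation*}
        At the optimal parameters, all eigenvalues of $B$ have real part $\alpha_* / 2$ and all eigenvalues of $M$ have modulus $R_*$.
        Adding the norms of the diagonal and off-diagonal parts gives \eqref{eq:rate_cont} and \eqref{eq:rate_disc} for each pair of entries, and summing the squares gives them for $z$. \qedhere
    \end{enumerate}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:Euler}} \label{subsec:proof_Euler}

\begin{proof}
    Suppose that $\alpha = 2 \omega_-$ and $h \omega_{\pm} = 1 \pm R_*$, as is the case for $(\theta \id, \alpha_*, h_*)$.
    The determinant of a fast block of $\id - h B$ then gives
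    \begin{equation*}
        R(\id - h B)^2 \ge 1 - h \alpha + h^2 \omega_+^2 = 1 - 2 (1 - R_*) + (1 + R_*)^2 = R_*^2 + 4 R_*.
    \end{equation*}
    For arbitrary parameters, \eqref{eq:chain} also holds with $C = B$ and $R = R(\id - h B)$.
    Hence $R \ge R_*$, and equality would force $h \omega_{\pm} = 1 \pm R_*$ and $s(B) = \omega_-$, that is, $\alpha = 2 \omega_-$.
    Since $R_* > 0$, the estimate above excludes this.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}} \label{subsec:proof_general}

\begin{proof}
    Let $Q = \diag(q_1, \ldots, q_d)$ and $G \coloneqq Q^{1/2} A Q^{1/2}$.
    In the variables $U \coloneqq Q^{-1/2} X Q^{-1/2}$ and $P \coloneqq 2 Q^{1/2} S Q^{1/2}$, the system \eqref{eq:linear} becomes
    \begin{equation*}
        \dot{U} = \mathcal{L} P, \qquad \dot{P} = - \alpha P - U, \qquad \text{where } \mathcal{L} P \coloneqq 2 \Sym(G P Q^{-1}),
    \end{equation*}
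    and \eqref{eq:scheme} becomes $U_{k + 1} = U_k + h \mathcal{L} P_k$, $P_{k + 1} = \beta P_k - h U_{k + 1}$.
    The operator $\mathcal{L}$ is self-adjoint and positive definite on $\Sym(d)$, because
    \begin{equation*}
        \langle P', \mathcal{L} P \rangle = 2 \big\langle G^{1/2} P' Q^{-1/2}, G^{1/2} P Q^{-1/2} \big\rangle
    \end{equation*}
    in the Frobenius inner product.
    In an eigenbasis of $\mathcal{L}$, the maps $B$ and $M$ split into the blocks \eqref{eq:blocks} with $c = 1$ and $\mu \in \sigma(\mathcal{L})$.
    Thus \eqref{eq:key} holds if $\omega_-^2$ and $\omega_+^2$ now denote the smallest and the largest eigenvalue of $\mathcal{L}$.
    The Rayleigh quotient of $\mathcal{L}$ at $e_i e_j^{\tT} + e_j e_i^{\tT}$ gives
    \begin{equation*}
        \omega_-^2 \le \frac{q_i}{q_j} A_{i, i} + \frac{q_j}{q_i} A_{j, j} \le \omega_+^2.
    \end{equation*}
    Taking $i = j$ shows that $A_{i, i} \ge \frac{1}{2} \omega_-^2$ for every $i$.
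    Taking $q_i / q_j = \kappa(Q)$ then shows that $\omega_+ \ge r \omega_-$.
    Hence $\kappa(B) \ge r$, and \eqref{eq:chain} gives $R(M) \ge R_*$.
\end{proof}

\end{document}
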